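# Approximate Duality Lemmas and the Price of Testing Both Gap and Complementarity in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

An infeasible-point method for linear programming can test for optimality by comparing the primal and dual objective values, or by measuring the total complementarity. We ask how large a point with residuals at most $\epsilon$ must be in order to pass such tests. We assume only that the problem and its dual have feasible solutions of norm at most $\rho$ whose objective values differ by at most $\Delta$. For either test alone, norm $\rho+\Delta/\epsilon$ suffices. If the objective values must agree to within $\gamma$ and the complementarity must also be at most $\kappa$, then norm $e\max\{\rho,(\kappa+\gamma)/\epsilon\}e^{\omega\Delta}$ suffices, where $\omega$ is the smallest positive root of $(\kappa+\gamma)\omega=e^{\gamma\omega-1}$. These bounds hold for all norms and dimensions. For Euclidean norms, $\kappa>0$ and small $\epsilon$, we show that the rate $\omega$ cannot be lowered. We also bound, from above and below, the number of matrix-vector products needed to pass the tests. For data and feasible solutions of bounded Euclidean norm, with all tolerances equal to $\epsilon$, the stopping rules of Todd and Ye require norm $\Theta(1/\epsilon)$ and $\Theta(1/\epsilon^2)$ products in the worst case. For the combined test, both quantities are $\exp(\Theta(1/\epsilon))$.

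**Key words:** linear programming, duality, stopping rules, infeasible-point methods, lower bounds

## 1 Introduction

This paper is concerned with how much a stopping rule for linear programming can demand if some point of moderate size is to satisfy it. For feasible primal and dual solutions, the duality gap $c^Tx-b^Ty$ equals the total complementarity $x^Ts$. For nearly feasible solutions the two differ, and a rule must choose between them or use both.

Todd and Ye [16] state one rule of each kind, and leave open which is preferable. Their rule $1a$ bounds the gap from above, but allows it to be very negative. Their rule $1a'$ bounds the complementarity, and so certifies near-optimality in a perturbed problem, but says nothing about the objective values in the original one. They pair these rules with approximate Farkas certificates, which show that all *feasible* solutions of the problem or its dual are large. They then prove that a homogeneous self-dual algorithm, or a hybrid based on it, reaches one conclusion or the other in a number of iterations logarithmic in the tolerances. No bound on the *optimal* solutions is needed.

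It is tempting to settle the choice by asking for everything: small residuals, objective values that agree, and small complementarity. A simplex code that stops at a feasible basis with nearly nonnegative reduced costs provides all of this, and the DIMACS error measures [9] report both the gap and the complementarity. We therefore ask the following question. If there are small feasible solutions, so that no approximate Farkas certificate exists, is there a point of moderate size that passes both tests?

Such a point need not exist, and the worst case can be described closely. In Section 2 we prove two approximate duality lemmas. Suppose that feasible solutions of norm at most $\rho$ have gap at most $\Delta$. Then either test can be passed, with zero tolerance, by a point of norm at most $\rho+\Delta/\epsilon$ with residuals at most $\epsilon$. Both can be passed, with tolerances $\gamma$ and $\kappa$, at a cost of a factor $e^{\omega\Delta}$. Here $\omega=1/(e\kappa)$ if $\gamma=0$, and $\omega=0.2319\ldots/\kappa$ if $\gamma=\kappa$.

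In Section 3 we show, for Euclidean norms, that this factor is needed. The upper bound is attained to within an absolute constant when $\gamma\le\kappa$, $\epsilon\le\kappa^2/\Delta$, and $164/\omega\le\Delta\le\rho=1$. Exponential growth occurs even when all entries of the matrix are $0$, $\pm1$ or $-2$. These bounds concern the points themselves, so they apply to every algorithm.

In Section 4 we consider methods that use the matrix only through products with vectors. For normalized data, satisfying rule $1a$ or $1a'$, or certifying that all feasible solutions of the problem or its dual have norm above $\bar\rho$, takes $\Theta(\bar\rho/\epsilon^2)$ products. For the combined test, in the range of parameters just described, the number is $(\kappa/\epsilon^2)e^{\omega\Delta}$ up to a factor polynomial in $\omega\Delta$. The lower bounds allow randomization.

The closest earlier work is [16], from whose Lemma 3.1 a bound of the first type can be extracted for rule $1a$, with factors depending on the dimension. Its infeasibility tests were extended to conic and convex problems by Nesterov, Todd, and Ye [12] and by Karimi and Tunçel [7]. Freund [5] relates the stopping of the self-dual model to the size of exactly feasible, nearly optimal solutions. Tsuchiya, Lourenço, Muramatsu, and Okuno [17] study the limiting values of perturbed semidefinite programs with a duality gap. The matrix-vector bounds of Nemirovsky [10] and Ouyang and Xu [13] are stated in terms of the size of an exact solution, which we do not assume to be bounded. We know of no earlier bound on the size of points that pass both tests.

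The final section mentions an extension and some open questions.

## 2 Approximate Duality Lemmas

We consider the pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

with data $d:=(A,b,c)$. As in [16], $x$ and $y$ carry arbitrary norms $\|\cdot\|$, and residuals are measured in the dual norms $\|\cdot\|^*$. We write

$$g(x,y):=c^Tx-b^Ty,\qquad p(x):=\|Ax-b\|^*,\qquad q(y):=\min_{s\ge0}\|A^Ty+s-c\|^*.$$

Call $(x,y,s)$ *nearly feasible* if

$$x\ge0,\quad s\ge0,\quad \|Ax-b\|^*\le\epsilon_p,\quad \|A^Ty+s-c\|^*\le\epsilon_d,$$

where $\epsilon_p$ and $\epsilon_d$ are positive. The first two rules below are those of [16], stated for the dehomogenized iterates. The third is the combined test.

- *Stopping Rule* $1a$. Stop if $(x,y,s)$ is nearly feasible and $g(x,y)\le\epsilon_o$.
- *Stopping Rule* $1a'$. Stop if $(x,y,s)$ is nearly feasible and $x^Ts\le\epsilon_o$.
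- *Stopping Rule* $1c$. Stop if $(x,y,s)$ is nearly feasible, $|g(x,y)|\le\gamma$, and $x^Ts\le\kappa$.

Throughout this section, $\bar x$ and $(\bar y,\bar s)$ are feasible in (P) and (D), and $\Delta>0$ satisfies $g(\bar x,\bar y)\le\Delta$. For all $x\ge0$ and $y$, the usual proof of weak duality gives

$$b^Ty\le c^T\bar x+\|\bar x\|q(y),\qquad c^Tx\ge b^T\bar y-\|\bar y\|p(x).\tag{2.1}$$

For positive $R$ and $S$, let $\Psi_{R,S}(x,y):=Sp(x)+Rq(y)$. Suppose that $x\ge0$, $\|x\|\le R$, $\|y\|\le S$, and $s$ attains the minimum defining $q(y)$. Then

$$x^Ts=g(x,y)+x^T(A^Ty+s-c)-y^T(Ax-b)\le g(x,y)+\Psi_{R,S}(x,y).\tag{2.2}$$

Our tool is the game

$$V(R,S):=\min_{x\ge0,\ \|x\|\le R}\ \max_{\|y\|\le S}\ \bigl(c^Tx+b^Ty-y^TAx\bigr).$$

By the minimax theorem it has a saddle point $(x,y)$. Since $\max\{x^Tz:x\ge0,\ \|x\|\le1\}=\min_{s\ge0}\|z+s\|^*$, any saddle point satisfies

$$c^Tx+Sp(x)=V(R,S)=b^Ty-Rq(y).\tag{2.3}$$

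If $R\ge\|\bar x\|$ and $S\ge\|\bar y\|$, then the players may use $\bar x$ and $\bar y$, so that

$$b^T\bar y\le V(R,S)\le c^T\bar x.\tag{2.4}$$

**Lemma 2.1** *(Approximate Duality Lemma I) There is a nearly feasible point with*

$$\|x\|\le\|\bar x\|+\Delta/\epsilon_d,\qquad \|y\|\le\|\bar y\|+\Delta/\epsilon_p,$$

*for which $x^Ts=0$ and $g(x,y)\le0$. There is also one within the same bounds for which $g(x,y)=0$.*

**Proof.** Let $R$ and $S$ be the two stated bounds, and take a saddle point. By (2.3) and (2.1),

$$Sp(x)+Rq(y)=-g(x,y)\le\Delta+\|\bar x\|q(y)+\|\bar y\|p(x).$$

Hence $p(x)/\epsilon_p+q(y)/\epsilon_d\le1$ and $g(x,y)\le0$, and (2.2) gives $x^Ts=0$. For the last claim, take a suitable convex combination of this point and $(\bar x,\bar y,\bar s)$, whose gap is nonnegative. $\Box$

The first point satisfies rules $1a$ and $1a'$ simultaneously, but its gap can be of order $-\Delta$. The second has no gap, but its complementarity can be of order $\Delta$. To control both quantities we need a better choice of the radii.

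Let $\gamma,\kappa\ge0$, not both zero. The function $\omega\mapsto(\kappa+\gamma)\omega e^{1-\gamma\omega}$ increases from $0$ as long as $\gamma\omega\le1$, and it reaches $1$ in that range. So there is a unique $\omega>0$ with

$$(\kappa+\gamma)\omega=e^{\gamma\omega-1},\qquad\gamma\omega\le1.\tag{2.5}$$

Differentiation shows that

$$\max_{\sigma\in\mathbb R}\ (\sigma+\gamma)e^{-\omega\sigma}=\kappa+\gamma.\tag{2.6}$$

Taking $\sigma=e(\kappa+\gamma)-\gamma$ in the definition is not needed below; we use only (2.5), (2.6), and the bound $\kappa\omega=e^{\gamma\omega-1}-\gamma\omega\le1/e$, which holds because $e^{a-1}-a$ decreases on $[0,1]$.

**Lemma 2.2** *(Approximate Duality Lemma II) Let $R_0\ge\|\bar x\|$ and $S_0\ge\|\bar y\|$ be positive. There are radii $R\ge R_0$ and $S\ge S_0$ with*

$$RS\le eR_0S_0e^{\omega\Delta},$$

*and vectors $x\ge0$ and $y$ with $\|x\|\le R$ and $\|y\|\le S$, such that*

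$$-\gamma\le g(x,y)\le0,\qquad g(x,y)+\Psi_{R,S}(x,y)\le\kappa.$$

**Proof.** We enlarge the primal ball while shrinking the dual one, and then pair the dual solution of one game with a primal solution from earlier games.

Let $T:=\omega\Delta$, fix a positive integer $N$, and let $h:=T/N$. For $i=0,\dots,N$, set

$$t_i:=ih,\qquad R^i:=R_0e^{1+t_i},\qquad S^i:=S_0e^{T-t_i}.$$

Let $(x^i,y^i)$ be a saddle point for these radii, with value $V_i$, and put $P_i:=S^ip(x^i)$ and $Q_i:=R^iq(y^i)$. By (2.3),

$$c^Tx^i=V_i-P_i,\qquad b^Ty^i=V_i+Q_i.$$

We add an index $-1$, with $x^{-1}:=\bar x$, $t_{-1}:=0$, $V_{-1}:=c^T\bar x$ and $P_{-1}:=0$.

Choose $j\in\{0,\dots,N\}$ to maximize $t_j+\omega V_j$. By (2.4), $t_N+\omega V_N\ge\omega\Delta+\omega b^T\bar y\ge\omega V_{-1}$. Thus, with $\sigma_i:=V_i-V_j$,

$$\omega\sigma_i\le t_j-t_i\qquad(-1\le i\le j).\tag{2.7}$$

Let $g_i:=g(x^i,y^j)=\sigma_i-P_i-Q_j$. There are three cases.

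Suppose first that $g_j\ge-\gamma$. Take $(x^j,y^j)$ with radii $R^j$ and $S^j$. Then $g=-P_j-Q_j\le0$ and $g+\Psi=0$, as required.

Suppose next that $g_j<-\gamma\le g_{-1}$. Then $g_{i+1}<-\gamma\le g_i$ for some $-1\le i<j$. Let $x$ be the convex combination of $x^i$ and $x^{i+1}$ for which $g(x,y^j)=-\gamma$. Let $\sigma$ and $P$ be the same combination of $\sigma_i,\sigma_{i+1}$ and of $P_i,P_{i+1}$, so that $P+Q_j=\sigma+\gamma$. Take $y:=y^j$, $R:=R^{i+1}$ and $S:=S^j$, and put $\ell:=t_j-t_{i+1}\ge0$. Then $RS\le eR_0S_0e^T$ and $\|x\|\le R$. Also $Rq(y)=Q_je^{-\ell}$, and $Sp(x)\le Pe^{-\ell}$ by convexity. Since (2.7) gives $\omega\sigma\le\ell+h$, we obtain from (2.6)

$$\Psi_{R,S}(x,y)\le(\sigma+\gamma)e^{-\ell}\le e^h(\sigma+\gamma)e^{-\omega\sigma}\le e^h(\kappa+\gamma).$$

Finally, suppose that $g_{-1}<-\gamma$. Let $\psi:=R_0q(y^j)$, so that $Q_j=e^{1+t_j}\psi$. By (2.1), $V_j+Q_j\le V_{-1}+\psi$. Hence (2.7) gives

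$$(e^{1+t_j}-1)\psi\le\sigma_{-1}\le t_j/\omega.$$

As $e^{1+t}-1>et$ for $t\ge0$, we get $\psi\le1/(e\omega)$, and this is at most $\kappa+\gamma$ by (2.5). Take $x:=\bar x$, $R:=R_0$ and $S:=S^j$. Let $y$ be the convex combination of $y^j$ and $\bar y$ for which $g(x,y)=-\gamma$. Then $\Psi_{R,S}(x,y)\le\psi\le\kappa+\gamma$.

In every case the conclusions hold with $\kappa$ replaced by $e^h(\kappa+\gamma)-\gamma$. The points $(R,S,x,y)$ lie in a compact set independent of $N$, so a limit point as $N\to\infty$ proves the lemma. $\Box$

**Remark.** Finding a good parameter along a family of problems whose value has bounded total change is the idea of Struwe's monotonicity trick [15]. The requirement that a residual be small even after multiplication by the norm of the point is that of Cerami [1], and the unweighted version goes back to Ekeland [4]. Here it is the pairing of solutions from different games that produces the exact rate $\omega$.

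**Theorem 2.1** *Stopping rule $1c$ is satisfied by a point with*

$$\|x\|\le e\max\Bigl\{\|\bar x\|,\frac{\kappa+\gamma}{\epsilon_d}\Bigr\}e^{\omega\Delta},\qquad \|y\|\le e\max\Bigl\{\|\bar y\|,\frac{\kappa+\gamma}{\epsilon_p}\Bigr\}e^{\omega\Delta}.$$

**Proof.** Apply Lemma 2.2 with $R_0$ and $S_0$ equal to the two maxima. The bound on $RS$ gives the bounds on the norms. Since $\Psi_{R,S}(x,y)\le\kappa+\gamma$, we have $p(x)\le\epsilon_p$ and $q(y)\le\epsilon_d$. By (2.2), $x^Ts\le\kappa$. $\Box$

## 3 Problems on Which the Rules Force Large Norms

From now on all norms are Euclidean, $\epsilon_p=\epsilon_d=\epsilon$, and $\|d\|:=\max\{\|A\|,\|b\|,\|c\|\}$. Let $\mathcal D(\rho,\Delta)$ be the set of data vectors, of any dimensions, with $\|d\|\le2$ that have feasible $\bar x$ and $\bar y$ of norm at most $\rho$ with $g(\bar x,\bar y)\le\Delta$. We write $\mathbf 1$ for a vector of ones and $z_+$ for the positive part of $z$.

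We first check that Lemma 2.1 has the right order.

**Proposition 3.1** *Let $\Delta\ge1$, $\epsilon\le1/8$, $\epsilon_o\le\Delta/4$ and $U:=\Delta/(8\epsilon)$. The problem*

$$\min\{t:\ t/\Delta+u/U=1,\ t\ge0,\ u\ge0\}$$

*lies in $\mathcal D(\Delta,\Delta)$, and any point satisfying rule $1a$ or $1a'$ has $u>\Delta/(32\epsilon)$.*

**Proof.** Take $(\bar t,\bar u)=(\Delta,0)$ and $\bar y=0$. Consider a nearly feasible point with $u\le U/4$. The primal equation gives $t\ge5\Delta/8$. The dual equation for $u$ gives $y\le\epsilon U=\Delta/8$, and that for $t$ then gives $s_t\ge3/4$. So the gap is at least $\Delta/2$ and the complementarity is at least $15\Delta/32$. $\Box$

For rule $1c$ we use problems of the form

$$(H)\qquad\min\{\beta\mathbf 1^Tt:\ Gu=0,\ \ Bu+t-w=\beta\mathbf 1,\ \ (u,t,w)\ge0\}.$$

Here $B$ is a nonnegative matrix with $m$ rows, $\beta>0$, and $m\beta^2\le1$. The points $\bar x=(0,\beta\mathbf 1,0)$ and $\bar y=0$ are feasible, have norm at most $1$, and have gap $m\beta^2$. For given $u$, the least value of the objective is

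$$F(u):=\beta\mathbf 1^T(\beta\mathbf 1-Bu)_+.$$

The next lemma says that rule $1c$ cannot hold at a point where multiplying $u$ by a constant would gain much, however large $u$ is.

**Lemma 3.1** *Suppose that $\beta\ge\max\{4\epsilon,\kappa\}$ and that a point with $x=(u,t,w)$ satisfies rule $1c$ for (H). Let $1\le k\le3$, and let $v\ge0$ satisfy $Gv=0$. Then*

$$F(u)-F(ku+v)\le k(\kappa+\gamma)-\gamma+(36+\|v\|+\|Bv\|)\epsilon.$$

**Proof.** Let $\hat y$ be the part of $y$ belonging to the second block of equations. Set

$$r:=Bu+t-w-\beta\mathbf 1,\qquad r_t:=\hat y+s_t-\beta\mathbf 1,\qquad r_w:=s_w-\hat y.$$

Then $\|r\|\le\epsilon\le1/4$ and $\|(r_t,r_w)\|\le\epsilon$. Since $-r_w\le\hat y\le\beta\mathbf 1+r_t$, we have $\|\hat y\|\le2$.

Next, $s_t+s_w\ge(\beta-2\epsilon)\mathbf 1\ge\beta\mathbf 1/2$. Thus the componentwise minimum $z$ of $t$ and $w$ satisfies $\|z\|_1\le2\kappa/\beta\le2$. As $t-z=(\beta\mathbf 1+r-Bu)_+$, it follows that

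$$\|t\|\le4,\qquad c^Tx\ge F(u)-\epsilon.\tag{3.1}$$

Define $x'=(u',t',w')\ge0$ by $u':=ku+v$, $t':=(\beta\mathbf 1-Bu')_+$ and $w':=Bu'+t'-\beta\mathbf 1$. The large components cancel in $f:=x'-kx$. Indeed,

$$f_u=v,\qquad f_t=t'-kt,\qquad f_w=Bv+f_t+(k-1)\beta\mathbf 1+kr.$$

So $\|f_t\|\le13$ and $\|f\|\le29+\|v\|+\|Bv\|$. The first block of $Af$ is zero, and the second is $-(k-1)\beta\mathbf 1-kr$. Therefore

$$\begin{aligned}0\le s^Tx'&=k\,s^Tx+s^Tf\\&\le k\kappa+c^Tf-y^TAf+\epsilon\|f\|\\&=k\kappa+F(u')-kc^Tx+(k-1)b^Ty+k\hat y^Tr+\epsilon\|f\|\\&\le k\kappa+(k-1)\gamma+F(u')-c^Tx+6\epsilon+\epsilon\|f\|.\end{aligned}$$

Now apply (3.1) and the bound on $\|f\|$. $\Box$

**Theorem 3.1** *Let $\gamma\ge0$, $0<\epsilon\le\kappa$, and $164/\omega\le\Delta\le1$. There is a problem in $\mathcal D(1,\Delta)$ of the form (H), with $u$ a scalar and $\|A\|\le\sqrt3$, on which every point satisfying rule $1c$ has*

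$$u\ge\frac{\kappa}{900\,\epsilon}\exp\Bigl(\frac{\omega\Delta}{1+40\epsilon/\kappa}\Bigr).$$

**Proof.** Let $k:=e^{1-\gamma\omega}$, which lies in $(1,e]$ because $\kappa>0$. Let $\sigma_0:=k(\kappa+\gamma)-\gamma$. By (2.5), $\sigma_0=1/\omega-\gamma$. Hence

$$\kappa\le\sigma_0\le1/\omega,\qquad\ln k=\omega\sigma_0.$$

Set

$$J:=\Bigl\lceil\frac1{k-1}\Bigr\rceil\le1+\frac1{\ln k},\qquad m:=\Bigl\lfloor\frac{\Delta}{\sigma_0+40\epsilon}\Bigr\rfloor,\qquad K:=m-J.$$

Since $(J+2)(\sigma_0+40\epsilon)\le41(3\sigma_0+1/\omega)\le\Delta$, we have $K\ge2$. Put $\sigma:=\Delta/m$ and $\beta:=\sqrt\sigma$, so that $\beta\ge\sigma\ge\sigma_0+40\epsilon$. Let

$$U_j:=\frac{\sigma k^j}{16\epsilon}\qquad(0\le j\le K).$$

We omit the block $G$. We let $B$ be the column with entries $\beta/U_1,\dots,\beta/U_K$, followed by $J$ further copies of $\beta/U_K$. Then $\|B\|\le1/U_0\le1$, so $\|A\|\le\sqrt3$. Also

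$$F(u)=\sigma\Bigl[\sum_{j=1}^K(1-u/U_j)_++J(1-u/U_K)_+\Bigr].$$

For $U_0\le u\le U_{K-1}$, the difference $F(u)-F(ku)$ telescopes:

$$F(u)-F(ku)=\sigma\bigl[1-u/U_K+J(k-1)u/U_K\bigr]\ge\sigma.\tag{3.2}$$

Consider a point satisfying rule $1c$. If $U_0\le u\le U_{K-1}$, then (3.2) and Lemma 3.1 with $v=0$ give $\sigma\le\sigma_0+36\epsilon$, which is false.

If $u<U_0$, take $v:=U_2-ku$, so that $0\le v\le8U_0$. Then $(\|v\|+\|Bv\|)\epsilon\le\sigma$. Two applications of (3.2) give

$$F(u)-F(ku+v)\ge F(U_0)-F(U_2)\ge2\sigma,$$

and Lemma 3.1 is again contradicted.

Hence $u>U_{K-1}\ge\kappa k^{K-1}/(16\epsilon)$. Finally,

$$(K-1)\ln k\ge\frac{\omega\sigma_0\Delta}{\sigma_0+40\epsilon}-(J+2)\ln k\ge\frac{\omega\Delta}{1+40\epsilon/\kappa}-4,$$

and $16e^4<900$. $\Box$

Thus, for every $\kappa>0$ and $\gamma\ge0$, the exponent in the lower bound tends to $\omega\Delta$ as $\epsilon\to0$. If $\epsilon\le\kappa^2/\Delta$, it falls short of $\omega\Delta$ by at most $40\omega\kappa\le40/e$. Combining this with Theorem 2.1, we obtain

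**Corollary 3.1** *Let $\gamma\le\kappa$, $0<\epsilon\le\kappa^2/\Delta$, and $164/\omega\le\Delta\le1$. The supremum over $\mathcal D(1,\Delta)$ of the least value of $\max\{\|x\|,\|y\|\}$ among points satisfying rule $1c$ is $\Theta\bigl((\kappa/\epsilon)e^{\omega\Delta}\bigr)$, with absolute constants.* $\Box$

The matrix in Theorem 3.1 has very small entries. The next result shows that these are not responsible for the exponential growth.

**Proposition 3.2** *Let $\gamma=\kappa=\epsilon\le1/90$ and $m:=\lfloor1/(90\epsilon)\rfloor$. There is a problem of the form (H) with $3m+1$ variables, $\beta=m^{-1/2}$, and matrix entries in $\{0,\pm1,-2\}$, on which every point satisfying rule $1c$ has $\|x\|\ge2^m/(4\sqrt m)$.*

**Proof.** Let $u=(u_0,\dots,u_m)$ and $Bu:=(u_1,\dots,u_m)$. Let the rows of $Gu=0$ be $u_{j-1}-2u_j=0$ for $1\le j\le m$. Note that $\beta\ge\beta^2\ge90\epsilon$.

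We apply Lemma 3.1 with $k=2$ and $v_j:=2^{1-j}\beta$, for which $\|v\|+\|Bv\|\le4$. This gives $F(u)-F(2u+v)\le43\epsilon$. On the other hand, $\|Gu\|\le\epsilon$ and $v_1=\beta$, so

$$F(2u+v)\le\beta\sum_{j=1}^m(\beta-u_{j-1}-v_j)_++\epsilon\le F(u)-\beta(\beta-u_m)_++\epsilon.$$

Hence $\beta(\beta-u_m)\le44\epsilon\le\beta^2/2$, so that $u_m\ge\beta/2$. Since $u_{j-1}-\epsilon\ge2(u_j-\epsilon)$ for each $j$, we get $u_0\ge2^m(\beta/2-\epsilon)\ge2^m\beta/4$. $\Box$

For $\epsilon=10^{-6}$ this is a sparse problem with $33{,}334$ variables, on which no vector in the range of double precision arithmetic satisfies rule $1c$. By Lemma 2.1, a point with $\|x\|,\|y\|\le10^6+1$ satisfies both $1a$ and $1a'$.

## 4 Matrix-vector Methods

A *matrix-vector method* is given $b$, $c$ and the parameters, and obtains information about $A$ only by forming products of $A$ or $A^T$ with vectors of its choice. We count these products, and assume exact arithmetic. The method must work in all dimensions. It may be randomized, in which case it must succeed on each instance with probability at least $2/3$. Our upper bounds are achieved by deterministic methods.

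We first show that a lower bound on norms implies one on products. We use the following case of Theorem 2.8 of Dereziński, Epperly, and Meyer [3].

> Let $\chi\ge2$, and let $\nu$ be sufficiently large in terms of $\chi$. Suppose that a randomized method, for every symmetric $M\in\mathbb R^{\nu\times\nu}$ of condition number at most $\chi$ and every $a\in\mathbb R^\nu$, returns $\xi$ with $\|M\xi-a\|\le\|a\|/\nu$ with probability at least $5/6$. Then it uses at least $(\chi/8)\ln\nu$ products with $M$ in the worst case.

**Lemma 4.1** *Fix one of the rules $1a$, $1a'$, $1c$, or the disjunction of the first two, together with its tolerances for the gap and complementarity. Suppose that $d_0\in\mathcal D(\rho,\Delta)$ has $\|A_0\|\le\sqrt3$, and has a variable $u$ that vanishes in $\bar x$. Suppose also that every point satisfying the rule for $d_0$ with residual tolerance $2\epsilon$ has $u\ge R$. If a method satisfies the rule with residual tolerance $\epsilon$ on all of $\mathcal D(\rho,\Delta)$ using at most $N$ products, then $N+1=\Omega(R/\epsilon)$.*

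**Proof.** Let $\chi:=R/(2\epsilon)$. We may assume that $\chi\ge4$. Given a symmetric $M$ with singular values in $[1/\chi,1]$ and a unit vector $a$, append to $d_0$ the constraints

$$M\xi^+-M\xi^--(u/\chi)a=0,\qquad\xi^+\ge0,\ \xi^-\ge0,$$

where the new variables have zero cost. The new matrix has norm at most $\sqrt3+1/4<2$. Padding $\bar x$ and $\bar y$ with zeros shows that the new problem lies in $\mathcal D(\rho,\Delta)$. A product with the new matrix or its transpose costs one product with $M$.

Consider a point satisfying the rule for the new problem, and let $y'$ be its multiplier for the new rows. The dual equations for $\xi^\pm$ give $\|My'\|\le\epsilon$, and so $|a^Ty'|/\chi\le\epsilon$. Deleting the new variables and multipliers therefore leaves a point for $d_0$ with residuals at most $2\epsilon$. It has the same gap and no larger complementarity. Hence $u\ge R$, and $\xi:=(\chi/u)(\xi^+-\xi^-)$ satisfies

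$$\|M\xi-a\|\le\chi\epsilon/u\le1/2.$$

Now take any symmetric system of order $\nu$ and condition number at most $\chi/2$. With probability at least $0.95$, $O(\ln\nu)$ steps of the power method from a random start estimate the norm of its matrix to within a factor of two. We can then scale the matrix so that its singular values lie in $[1/\chi,1]$.

Apply the construction above to the normalized current residual, and use one more product to check the resulting correction, which we keep only if it halves the residual. Each attempt succeeds with conditional probability at least $2/3$. For large $\nu$, $2\lceil\log_2\nu\rceil$ attempts reduce the residual by a factor $\nu$ with probability at least $0.95$. The total number of products is $O((N+1)\ln\nu)$, and by the quoted result it is at least $(\chi/16)\ln\nu$. $\Box$

We can now find the cost of the goal set in [16], where nothing is assumed about feasibility. We state the infeasibility test in a form independent of the algorithm.

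- *Stopping Rule* $3$. Stop if $b^Ty>\bar\rho\|(A^Ty)_+\|$, or if $x\ge0$ and $-c^Tx>\bar\rho\|Ax\|$.

In the first case every feasible solution of (P) has norm above $\bar\rho$. In the second, the same holds for $y$ in (D). This is the easy direction of the first approximate Farkas lemma of [16].

**Theorem 4.1** *Let $\bar\rho\ge1$ and $\epsilon_o=\epsilon\le1/32$. For every $d$ with $\|d\|\le2$, $O(\bar\rho/\epsilon^2)$ products suffice to satisfy either rule $3$ or both of rules $1a$ and $1a'$. Any method that satisfies at least one of these three rules for all such $d$, using at most $N$ products, has $N+1=\Omega(\bar\rho/\epsilon^2)$.*

**Proof.** Rule 3 cannot hold on $\mathcal D(\bar\rho,\bar\rho)$. So the lower bound follows from Lemma 4.1 and Proposition 3.1, the latter with $\Delta=\bar\rho$ and residual tolerance $2\epsilon$.

For the upper bound we regularize, and apply the primal-dual iteration of Chambolle and Pock [2], in the proximal form of He and Yuan [6], with Halpern averaging. Let $\lambda:=\epsilon^2/(9\bar\rho)$. For $z=(x,y)$ with $x\ge0$, define

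$$\mathcal T(z):=\{(c-A^Ty-s,\ Ax-b)+\lambda z:\ s\ge0,\ x^Ts=0\},\qquad W:=\begin{pmatrix}3I&A^T\\A&3I\end{pmatrix}.$$

The operator $\mathcal T$ is maximal and $\lambda$-strongly monotone, so it has a unique zero $z^*$. Also $I\preceq W\preceq5I$. The map $z\mapsto z^+$ defined by $W(z-z^+)\in\mathcal T(z^+)$ is nonexpansive in the norm given by $W$, and it fixes $z^*$. It costs two products, since

$$x^+=\frac{(3x+A^Ty-c)_+}{3+\lambda},\qquad y^+=\frac{3y+b-A(2x^+-x)}{3+\lambda}.$$

Let $z^0:=0$ and $z^{i+1}:=\frac{i+1}{i+2}(z^i)^+$. For any nonexpansive map of a Hilbert space with a fixed point $z^*$, Lieder [8] shows that these iterates have fixed-point residual at most $2\|z^0-z^*\|/(i+1)$. Consequently $z:=(z^i)^+$ comes with a vector $r\in\mathcal T(z)$ such that $\|r\|\le10\|z^*\|/(i+1)$.

Take $i+1=\lceil110/\lambda\rceil$. By strong monotonicity, $\|z-z^*\|\le\|r\|/\lambda\le\|z^*\|/11$, and so $\|r\|\le\lambda\|z\|/10$. Put $\eta:=1.1\lambda\|z\|$. We have found $x\ge0$, $y$ and $s\ge0$ with $x^Ts=0$, with both residuals at most $\eta$, and with

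$$g(x,y)=z^T(r-\lambda z)\le-0.9\lambda\|z\|^2\le-0.7\eta^2/\lambda.$$

If $\eta\le\epsilon$, rules $1a$ and $1a'$ hold. Otherwise $\|Ax\|$ and $\|(A^Ty)_+\|$ are at most $2+\eta\le3\eta^2/\epsilon^2$, while $b^Ty-c^Tx\ge6.3\bar\rho\eta^2/\epsilon^2$. Then rule 3 holds. $\Box$

For the combined test we assume that $\rho$ and $\Delta$ are given.

**Theorem 4.2** *Let $\Lambda:=1+\omega\Delta$.*

*(i) If $\gamma\le\kappa$ and $\epsilon\le\min\{\kappa,1\}$, then rule $1c$ can be satisfied on $\mathcal D(\rho,\Delta)$ with*

$$O\Bigl(\Lambda^5\Bigl(\frac{\kappa}{\epsilon^2}+\frac{\rho^2}{\kappa}\Bigr)e^{\omega\Delta}\Bigr)$$

*products.*

*(ii) If $2\epsilon\le\kappa$ and $164/\omega\le\Delta\le1$, then any method that satisfies rule $1c$ on $\mathcal D(1,\Delta)$ with at most $N$ products has*

$$N+1=\Omega\Bigl(\frac{\kappa}{\epsilon^2}\exp\Bigl(\frac{\omega\Delta}{1+80\epsilon/\kappa}\Bigr)\Bigr).$$

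**Proof.** Part (ii) follows from Lemma 4.1 and Theorem 3.1, the latter with residual tolerance $2\epsilon$.

For (i), let $\theta:=1/\Lambda$ and $R_0:=S_0:=\max\{\rho,2\kappa/\epsilon\}$. For radii $R,S\ge R_0$, consider the convex problem

$$\min\{g(x,y)+\Psi_{R,S}(x,y):\ x\ge0,\ \|x\|\le R,\ \|y\|\le S,\ -\gamma\le g(x,y)\le0\}.\tag{4.1}$$

As in the proof of Theorem 2.1, any feasible point of (4.1) with value at most $\kappa$ satisfies rule $1c$, with $s:=(c-A^Ty)_+$.

Multiplying $\gamma$ and $\kappa$ by $1-\theta$ divides $\omega$ by $1-\theta$, and so replaces $\omega\Delta$ by $\Lambda$. Lemma 2.2 with these tolerances gives radii with $RS\le eR_0^2e^\Lambda$, and a feasible point of (4.1) with value at most $(1-\theta)\kappa$. At this point $\Psi_{R,S}\le2\kappa$.

Round each radius up to the form $R_0(1+\theta/4)^i$ with $i$ an integer. This increases the value by at most $\theta\kappa/2$, and increases $RS$ by a factor less than $2$. There are $O(\Lambda^4)$ pairs of radii of this form with $R,S\ge R_0$ and $RS\le2eR_0^2e^\Lambda$. It suffices to solve (4.1) to accuracy $\theta\kappa/2$ for each of them, and to return the point with the least value.

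We have

$$\Psi_{R,S}(x,y)=\max\{\tilde y^T(b-Ax)+\tilde x^T(A^Ty-c):\ \tilde x\ge0,\ \|\tilde x\|\le R,\ \|\tilde y\|\le S\}.$$

After the four vectors are scaled into unit balls, (4.1) is thus a bilinear saddle-point problem whose matrix has norm $L\le2RS$. Nesterov's smoothing method [11] solves such a problem, over compact convex sets of bounded diameter, to accuracy $\delta$ in $O(1+L/\delta)$ iterations. Each iteration uses $O(1)$ products, together with projections onto the two sets, which here do not depend on $A$. So each pair of radii costs $O(\Lambda R_0^2e^{\omega\Delta}/\kappa)$ products. $\Box$

Under the hypotheses of Corollary 3.1, the two bounds are $\Omega((\kappa/\epsilon^2)e^{\omega\Delta})$ and $O(\Lambda^5(\kappa/\epsilon^2)e^{\omega\Delta})$. So the same rate $\omega$ governs both the size of the output and the work of finding it.

The contrast between the rules is simplest when all tolerances agree.

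**Corollary 4.1** *Consider all data with $\|d\|\le2$ that have feasible $\bar x$ and $\bar y$ of norm at most $1$. Let $\epsilon_o=\gamma=\kappa=\epsilon\to0$. In the worst case, rule $1a$ or $1a'$ requires norm $\Theta(1/\epsilon)$ and $\Theta(1/\epsilon^2)$ products. Rule $1c$ requires norm $\exp(\Theta(1/\epsilon))$ and $\exp(\Theta(1/\epsilon))$ products.*

**Proof.** The class is $\mathcal D(1,4)$, which contains $\mathcal D(1,1)$. The first claim follows from Lemma 2.1, Proposition 3.1, and Theorem 4.1 with $\bar\rho=1$, whose lower bound was proved within $\mathcal D(1,1)$. The second follows from Theorems 2.1, 3.1 and 4.2. In Theorem 4.2(ii) we use the weaker test with $\gamma=\kappa=2\epsilon$. $\Box$

## 5 Concluding Remarks

The approximate Farkas lemmas say that the absence of a certificate implies the existence of small feasible solutions. The lemmas of Section 2 say what follows for nearly optimal ones. The rules of Todd and Ye can then be satisfied at a cost polynomial in the reciprocal of the tolerance. Asking in addition that the two objective values agree makes the cost exponential, whatever algorithm is used.

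The proofs in Section 2 use only that the orthant is a closed convex cone. They remain valid with $x$ in any such cone and $s$ in its dual. Thus every finite-dimensional conic pair that is feasible on both sides has points satisfying rule $1c$ within the bounds of Theorem 2.1, even if its duality gap is positive. Exact solutions of semidefinite programs can be far larger than those of linear programs [14]. For the approximate solutions considered here, in the range of Corollary 3.1, linear programs already give the worst case to within a constant factor.

Three questions remain open. We have not determined the constant in the exponent when $\epsilon$ is comparable to $\kappa$. We do not know how much of the factor $\Lambda^5$ in Theorem 4.2 is needed. Finally, the number of variables in our examples is at least of order $\omega\Delta$, and it would be interesting to know whether far fewer variables can force the same growth.
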